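# Convergence to eigenmodes with two incommensurable delays: a min-max system that recognizes transcendental numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct one finite min-max system, with two delays 1 and α, whose continuous trajectories all converge to an eigenmode if and only if α is transcendental. We also show that, for each fixed irrational α, no algorithm decides whether a given min-max system has this convergence property.

## I. Introduction

Write $a\vee b=\max(a,b)$ and $a\wedge b=\min(a,b)$. A max-plus linear system with finitely many real delays $\tau$ has the form
$$x_i(t)=\bigvee_{j,\tau}\big((A_\tau)_{ij}+x_j(t-\tau)\big).\tag{1}$$
Cochet-Terrasson, Cohen, Gaubert, Mc Gettrick and Quadrat [5] proved that a well-posed system (1) has a *generalized eigenmode*, that is, an ultimately affine solution $\eta t+x$, even when the delays are incommensurable. Eigenmodes also exist for min-max systems with unit delay, in which $\wedge$ is allowed as well [7].

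By non-expansiveness, every trajectory stays at bounded distance from an eigenmode. We ask when it converges to one, and in particular *which arithmetic properties of the delays decide this*.

For a unit delay in discrete time, the asymptotics are described by the max-plus cyclicity theorem [2], and by the asymptotic periodicity of bounded orbits of sup-norm non-expansive maps [12]. For real delays, earlier results suggest that only linear relations over $\mathbb Q$ matter:

- By the Hale–Silkowski theorem [9, Ch. 9], exponential stability of a linear difference equation is the same for all rationally independent delays.
- The Boolean delay equations of Ghil and Mullhaupt [8] are ultimately periodic for rational delays, and may be aperiodic for rationally unrelated ones.
- For priority-free fluid timed Petri nets, Allamigeon, Boyet and Gaubert [1] show that the throughput exists whatever the arithmetic of the holding times.

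We show that min-max systems behave differently. A single finite system separates all algebraic delay ratios from all transcendental ones, and convergence is undecidable at every irrational ratio. To our knowledge, neither question has been considered before. Both results concern continuous trajectories, and both constructions use min together with max.

Several devices are borrowed from other subjects. Spreading states are standard for cellular automata [10]. Driving an array of cells by broadcast instructions goes back at least to Lloyd [11]. Our handling of signals in transition resembles that of metastability-containing circuits [6]. Lemma V.1 is a variant of a result of Caron [4]. Undecidability of stability is known for other piecewise affine systems [3], which are not required to be monotone or non-expansive. The proofs below use only the theorems of Kronecker and Weyl, and the undecidability of the halting problem.

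Section II states the problems and the results. Section III treats max-plus systems, and ratios of bounded degree. Section IV builds the system that recognizes transcendence. Section V proves undecidability, and section VI gives examples.

## II. What the delays can do to convergence

A *lattice polynomial* is a finite expression built with $\vee$ and $\wedge$. A *scheme* $S$ is a finite list of equations
$$x_i(t)=f_i(t),\qquad 1\le i\le n,\tag{2}$$
where $f_i$ is a lattice polynomial in terms $x_j(t-p-q\alpha)$, with $(p,q)\in\mathbb N^2\setminus\{0\}$. Here $\alpha$ is a symbol. Giving it a positive value yields a system $S(\alpha)$.

A *trajectory* is a continuous map $x:[-\tau_{\max},\infty)\to\mathbb R^n$ that satisfies (2) for $t\ge0$, where $\tau_{\max}$ is the largest delay. We say that $S(\alpha)$ *converges* if every trajectory has a limit as $t\to\infty$.

Such a limit is a constant solution, that is, an eigenmode with $\eta=0$. Adding the weight $\lambda\tau$ to each term of delay $\tau$ gives the same dynamics with cycle time $\lambda$. Moreover, by adding delayed copies of the variables, any scheme can be put in the form
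$$x(t)=F\big(x(t-1),x(t-\alpha)\big)$$
without affecting convergence. Thus only two delays are really involved.

**PROBLEM 1 (ARITHMETIC).** *Given a scheme $S$, does the convergence of $S(\alpha)$ depend on the irrational number $\alpha$?*

**PROBLEM 2 (DECISION).** *Fix an irrational $\alpha>0$. Given $S$, decide whether $S(\alpha)$ converges.*

**THEOREM II.1 (TRANSCENDENCE).** *There is a scheme $S_*$ such that, for every $\alpha>0$, the system $S_*(\alpha)$ converges if and only if $\alpha$ is transcendental.*

**THEOREM II.2 (UNDECIDABILITY).** *From a Turing machine $\mathcal M$ one can compute a scheme $S_{\mathcal M}$ such that, for every irrational $\alpha>0$, the system $S_{\mathcal M}(\alpha)$ converges if and only if $\mathcal M$ does not halt on the blank tape. Hence Problem 2 is undecidable for each irrational $\alpha>0$.*

*Remark II.3.* If $\psi$ has both periods 1 and $\alpha$, then $x_1=\dots=x_n=\psi$ solves (2). So no scheme converges for rational $\alpha$. Taking for $\psi$ the indicator function of $\mathbb Z+\mathbb Z\alpha$ shows why some regularity must be required of trajectories.

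## III. Some elementary facts on constraints and clocks

The sup-distance between two trajectories, taken over a sliding window of length $\tau_{\max}$, does not increase. Comparing a trajectory with 0 and with its own translates, we see that it is bounded and uniformly continuous.

**LEMMA III.1.** *Let $f$ be bounded and uniformly continuous on a right half-line.*

1. *If $f(t+s)\ge f(t)$ for some $s>0$ and all $t$, then $f-g\to0$ for some continuous $s$-periodic function $g$.*
2. *If this inequality holds for two incommensurable values of $s$, then $f$ has a limit.*

*The same statements hold with $\le$.*

*Proof.* The sequence $f(\cdot+ns)$ is monotone, bounded and equicontinuous, which gives 1. In case 2, the gaps of the semigroup generated by the two values tend to 0 at infinity. Hence $\liminf f\ge f(t)$ for every $t$. □

With a scheme we associate the multigraph that has an arc $i\to j$ of delay $\tau$ for each term $x_j(t-\tau)$ of $f_i$. Its strongly connected components are called *classes*. The next statement is the expected analogue of the cyclicity criterion, and is included for comparison.

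**PROPOSITION III.2 (MAX-PLUS CASE).** *Suppose that $S$ uses only $\vee$. Then $S(\alpha)$ converges if and only if each class that contains a circuit contains two circuits with incommensurable total delays.*

*Proof.* Under this condition, each node of such a class lies on two closed walks with incommensurable delays, and Lemma III.1 applies. For large $t$, the other coordinates are finite maxima of translates of these.

Conversely, suppose that a node $i$ lies on a circuit, and that all closed walks through $i$ have delays in $s\mathbb Z$. Take $\psi\ge0$ continuous, nonconstant and $s$-periodic. Let $x_j(t)$ be the supremum of $\psi(t-\tau)$ over the delays $\tau$ of the walks from $j$ to $i$, and 0 if there is no such walk. This is a trajectory with $x_i=\psi$. □

This criterion is effective, and it is the same for all irrational $\alpha$.

When both operations are available, a system can enforce constraints on itself. A *constrained scheme* consists of equations (2), in which $f_i=0$ is also allowed, and of finitely many constraints $g(t)=0$ or $g(t)=1$. Each $g$ is a lattice polynomial in terms $x_j(t-p-q\alpha)$, with $(p,q)\in\mathbb Z^2$. A *regime* is a uniformly continuous map $x:\mathbb R\to[0,1]^n$ that satisfies the equations and the constraints for all $t$.

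**LEMMA III.3 (ELIMINATION OF CONSTRAINTS).** *From a constrained scheme one can compute a scheme $S$ with the following properties, for every irrational $\alpha>0$.*

1. *If every regime is constant, and in particular if there is none, then $S(\alpha)$ converges.*
2. *If some regime has no limit at $+\infty$, then $S(\alpha)$ does not converge.*

*Proof.* Merge the constraints into $g_0=0$ and $g_1=1$, and translate them so that their delays $(p,q)$ lie in $\mathbb N^2\setminus\{0\}$. Let $S$ be
$$\begin{aligned}
\underline x(t)&=\underline x(t-1)\vee\underline x(t-\alpha)\vee g_0(t),\\
\overline x(t)&=\overline x(t-1)\wedge\overline x(t-\alpha)\wedge g_1(t),\\
x_i(t)&=\underline x(t-1)\vee\big(\overline x(t-1)\wedge f_i(t)\big).
\end{aligned}$$
An absent $g_0$ or $g_1$ is omitted, and $x_i(t)=\underline x(t-1)$ if $f_i=0$. A regime, completed by $\underline x=0$ and $\overline x=1$, is a trajectory. This gives 2.

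Now take any trajectory. By Lemma III.1, $\underline x$ and $\overline x$ have limits $a$ and $b$. If $b\le a$, every $x_i$ tends to $a$.

If $a<b$, take a locally uniform limit $X$ of translates $x(\cdot+t_l)$, with $t_l\to\infty$. It takes values in $[a,b]^n$ and satisfies $g_0\le a$ and $g_1\ge b$. Hence $(X-a)/(b-a)$ is a regime. Under the assumption of 1, $(X,a,b)$ is then a constant trajectory. The given trajectory comes arbitrarily close to it on whole windows, so it converges to it by non-expansiveness. □

Algebraic numbers enter through the frequencies of periodic signals, which we call *clocks*.

**LEMMA III.4.** *Let $\alpha$ be irrational, and let $s_1,\dots,s_n$ be nonzero, pairwise incommensurable elements of $\mathbb Z+\mathbb Z\alpha$. The numbers $1/s_j$ are linearly dependent over $\mathbb Q$ if and only if $\alpha$ is algebraic of degree less than $n$.*

*Proof.* Write $s_j=p_j+q_j\alpha$. The fractions $1/(p_j+q_jX)$ have distinct poles, apart from at most one which is constant. A nontrivial combination of them is therefore nonzero, with a numerator of degree less than $n$. Conversely, all the $1/s_j$ lie in $\mathbb Q(\alpha)$. □

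From now on, $\|\xi\|$ denotes the distance from $\xi$ to $\mathbb Z$.

**PROPOSITION III.5 (BOUNDED DEGREE).** *For each $d\ge2$ there is a scheme $S_d$, with $d+3$ variables, such that $S_d(\alpha)$ fails to converge exactly when $\alpha$ is algebraic of degree at most $d$.*

*Proof.* Put $\delta=1/(8d+8)$. Let $\Theta_N$ be the open set of those $\theta\in\mathbb R/\mathbb Z$ for which $0,\theta,\dots,N\theta$ leave only gaps shorter than $2\delta$. These sets increase and cover the irrationals. Fix $N$ such that $\Theta_N$ has measure greater than $1-1/(d+1)$. Apply Lemma III.3 to
$$x_j(t)=x_j(t-j-\alpha),\qquad \bigvee_{p=0}^N x_j(t-p)=1\quad(0\le j\le d),\qquad \bigwedge_{j=0}^d x_j(t)=0 .$$
By Remark II.3, we may assume $\alpha$ irrational.

In a regime, each $x_j$ is periodic and reaches 1. If the numbers $1/(j+\alpha)$ are independent, Kronecker's theorem gives a time at which all the $x_j$ are positive. So there is no regime.

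Otherwise, $\sum_j k_j/(j+\alpha)=0$ for integers $k_j$ that are not all zero. By Weyl's theorem and a union bound, some integer $M$ has $Mk_j/(j+\alpha)\in\Theta_N$ whenever $k_j\ne0$. Choose a continuous $\psi:\mathbb R/\mathbb Z\to[0,1]$, equal to 1 for $\|\xi\|\le\delta$ and to 0 for $\|\xi\|\ge2\delta$. Put $x_j=1$ if $k_j=0$. For the other indices put
$$x_j(t)=\psi\big(Mk_jt/(j+\alpha)+c_j\big),\qquad\text{where }\textstyle\sum c_j=1/2 .$$
The arguments of $\psi$ always add up to $1/2$, so one of the $x_j(t)$ vanishes. This is a regime without a limit. Lemma III.4 completes the proof. □

## IV. The system that recognizes transcendence

To remove the bound on the degree, a fixed system must store arbitrarily many clocks. We will multiplex them under a periodic program which is itself part of the trajectory.

There is an obstacle: a continuous $\{0,1\}$-valued function on $\mathbb R$ is constant, so it cannot hold a program. We first construct a disconnected time axis on which it can.

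Throughout this section $\alpha$ is irrational, and
$$h=1+\alpha,\qquad v=2+\alpha .$$
These numbers are incommensurable, $v-h=1$, and $v<2h$.

### A. A new time axis

A *strobe* is a regime $w$ of
$$w(t)=w(t-v),\qquad w(t)\wedge w(t-ph)=0\quad(2\le p\le7),\qquad \bigvee_{p=0}^{10}w(t-ph)=1.\tag{3}$$
For fixed $t$, call $p\in\mathbb Z$ *lit* if $w(t+ph)>0$, and *full* if $w(t+ph)=1$. A *cluster* is a maximal run of consecutive lit integers. By (3):

- each cluster has one or two elements;
- distinct clusters are at distance at least 8;
- each cluster contains a full point, as one sees by centering a window of 11 integers on it;
- two points of consecutive clusters are at distance at most 13.

Choose $\rho>0$ such that $|w(s)-w(s')|<1$ whenever $|s-s'|<\rho$. If $|t-t'|<\rho$, a point that is full for one of these times is lit for the other. Each cluster for $t$ therefore meets exactly one cluster for $t'$, and conversely.

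These increasing bijections are compatible for any three mutually close times, because distinct clusters are at distance at least 8. So we can number the clusters increasingly as $C_I(t)$, $I\in\mathbb Z$, in such a way that $C_I(t)$ meets $C_I(t')$ whenever $|t-t'|<\rho$. This numbering is unique up to a shift of $I$.

**LEMMA IV.1.** *There are integers $k$ and $m\ne0$ such that, for all $t$ and $I$,*
$$C_{I+m}(t+h)=C_I(t)-1,\qquad C_{I+k}(t+v)=C_I(t).\tag{4}$$

*Proof.* The existence of $k$ and $m$ follows from the uniqueness of the numbering. Put $\pi_I(t)=t+h\min C_I(t)$. If $m=0$, then $\pi_0$ is $h$-periodic and locally bounded, hence bounded. Since $\pi_{nk}(nv)=\pi_0(0)+nv$, we get
$$\pi_{nk}(nv)-\pi_0(nv)=nv+O(1).$$
The left side is 0 if $k=0$, and has modulus at least $8nh$ otherwise. Both cases contradict $0<v<2h$. □

The new time axis is the group
$$G=(\mathbb R\times\mathbb Z)/\mathbb Z(h,m),$$
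which is a disjoint union of $|m|$ lines. We write its elements as $z=(t,I)$, and put
$$\mathbf u=(0,1),\qquad \mathbf s=(v,k),\qquad s_0=mv-kh .$$
Then $m\mathbf s=(s_0,0)$ in $G$. Since $m\neq 0$, the numbers $s_0$ and $h$ are linearly independent over $\mathbb Q$.

A *signal* is a map $G\to[0,1]$ that is uniformly continuous on each line. A uniformly continuous function $y$ with $0\le y\le w$ defines a signal
$$\hat y(t,I)=\max_{p\in C_I(t)}y(t+ph).$$
This is well defined on $G$ by (4). It is uniformly continuous because, for $|t-t'|<\rho$, both maxima can be taken over $C_I(t)\cup C_I(t')$.

Let $H$ be the signal defined in this way by $w(t)\wedge w(t-h)$. Thus $H(t,I)>0$ exactly when $C_I(t)$ has two elements.

Signals can be read in ordinary time. Put
$$\Lambda_0y(t)=\bigvee_{p=-1}^{1}y(t-ph),\qquad \Lambda_1y(t)=\bigvee_{p=8}^{13}y(t-ph).$$
Seen from a lit point, the first range covers its own cluster and no other. The second covers the preceding cluster and no other. Together with (4), this gives
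$$\Lambda_ay(t+ph-bv)=\hat y(z-a\mathbf u-b\mathbf s)\qquad\text{for }z=(t,I),\ p\in C_I(t).\tag{5}$$

Let $\Phi$ be a lattice polynomial in terms $Y(z-a\mathbf u-b\mathbf s)$, with $a\in\{0,1\}$ and $b\in\mathbb N$. Let $\Phi^\circ$ be obtained by replacing each such term by $\Lambda_ay(t-bv)$. Here $y$ is a new variable attached to $Y$, except that for $Y=H$ we use the expression $w(t)\wedge w(t-h)$. We translate conditions on signals as follows.

| Condition on $G$ | Condition on $\mathbb R$ |
|---|---|
| $Y=\Phi$, with no term having $a=b=0$ | $y(t)=w(t-v)\wedge\Phi^\circ(t)$ |
| $\Phi=0$ | $w(t)\wedge\Phi^\circ(t)=0$ |
| $\Phi=1$ | $\bigvee_{p=0}^{10}(w\wedge\Phi^\circ)(t-ph)=1$ |

Since $v-h=1$, the delays in the translated equations are admissible. Together with (3), the translation is a constrained scheme, and it does not mention $k$ or $m$.

**LEMMA IV.2 (TRANSFER).** *The translation of a finite list of conditions has a regime with strobe $w$ if and only if the conditions are satisfied by signals on the group $G$ of $w$.*

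*Proof.* In a regime, each variable satisfies $y\le w$. Take $Y=\hat y$. By (5),
$$(w\wedge\Phi^\circ)(t+ph)=w(t+ph)\wedge\Phi(z)\qquad\text{for }p\in C_I(t).\tag{6}$$
Maximizing over the cluster, which has a full point, gives the conditions of the first two kinds. For the third kind, center the window on the cluster.

Conversely, given a signal $Y$, put $y(t)=w(t)\wedge Y(t,I)$ if $0\in C_I(t)$, and $y(t)=0$ if $w(t)=0$. Two times closer than $\rho$ at which $w>0$ have the same index $I$. Since also $y\le w$, the function $y$ is uniformly continuous. By (4), $y(t+ph)=w(t+ph)\wedge Y(t,I)$ for $p\in C_I(t)$. So $\hat y=Y$, and (6) yields the translated conditions. □

### B. The machine

Put $\mathbf n=\mathbf u+\mathbf s$. We think of $\mathbf s$ as the move to the next cell of a tape, and of $\mathbf n$ as the move to the next step of a computation. There are seven *registers*, arranged in levels:
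$$D,D'\ \text{(level 1)},\qquad P\ \text{(level 2)},\qquad Q\ \text{(level 3)},\qquad O_0,O_1,Z\ \text{(level 4)}.$$
An *assignment* for a register $R$ is one of the following expressions:

- $R'(z-\mathbf n+c\,\mathbf s)$, where $c\in\{-1,0,1\}$ and the level of $R'$ is at most that of $R$;
- $P(z-\mathbf n)\wedge D(z-\mathbf n)$, if $R=P$;
- $Q(z-\mathbf n)\vee P(z-\mathbf n)$, if $R=Q$.

An *instruction* $\sigma$ specifies an assignment $A^\sigma_{\mu,R}$ for each register $R$ and each $\mu\in\{0,1\}$. The value $\mu=1$ will mean that the cell is *marked*. There are finitely many instructions.

The unknown signals are the registers, a signal $K_\sigma$ for each instruction, and two signals $B_0,B_1$. The equations are
$$K_\sigma(z)=K_\sigma(z-\mathbf s),\qquad B_\mu(z)=B_\mu(z-\mathbf n),\tag{7}$$
$$R(z)=\bigvee_{\sigma,\mu}K_\sigma(z-\mathbf n)\wedge B_\mu(z-\mathbf n)\wedge A^\sigma_{\mu,R}(z).\tag{8}$$
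The constraints are
$$K_\sigma\wedge K_{\sigma'}=0\ \ (\sigma\ne\sigma'),\qquad \bigvee_\sigma K_\sigma=1,\qquad B_0\wedge B_1=0,\qquad B_0\vee B_1=1,\tag{9}$$
$$Z(z)\vee Z(z-\mathbf u)=1,\qquad Z(z)\wedge H(z)=0.\tag{10}$$

We define $S_*$ by translating (7)–(10) and applying Lemma III.3. This scheme does not depend on $\alpha$.

Informally, (10) requires the output $Z$ to anticipate the clock $H$, although the registers never read $H$. The program is arbitrary, and nothing checks it.

### C. Transcendental ratios

**PROPOSITION IV.3.** *If $\alpha$ is transcendental, then (7)–(10) have no solution, for any strobe.*

*Proof.* Call a function $f$ *tame* if $f-g\to0$ at $+\infty$, where $g$ is a lattice polynomial in continuous periodic functions whose periods lie in $\mathbb Z+\mathbb Z\alpha$ and are incommensurable with $s_0$. Tame functions are closed under translation, $\vee$ and $\wedge$.

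Suppose that a solution exists. We first show that every $R(\cdot,I)$ is tame.

By (9), the signals $K_\sigma$ and $B_\mu$ take values in $\{0,1\}$, so they are constant on each line of $G$. On each line, (8) therefore reduces to one fixed assignment.

Call a pair (register, line) a *node*. Its *parent* is the node from which it copies. In the last two kinds of assignment, its parent is the node of the first operand. There are finitely many nodes, and passing to the parent does not raise the level.

On a cycle of the parent map, the level is constant. Composing the assignments around the cycle gives
$$R(z)\le R(z-\mathbf g)\ \text{ on the whole line,}\qquad\text{or}\qquad R(z)\ge R(z-\mathbf g)\ \text{ on the whole line.}$$
Indeed, we get $\le$ at level 2, $\ge$ at level 3, and equality at levels 1 and 4. Here $\mathbf g=a\mathbf u+b\mathbf s$, where $a\ge1$ is the length of the cycle.

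Since $\mathbf g$ preserves the line, $a+bk=lm$ for some integer $l$. Hence $\mathbf g=(s,0)$, with
$$s=bv-lh,\qquad ms=bs_0-ah .$$
As $a\ne0$, the number $s$ is nonzero and incommensurable with $s_0$. By Lemma III.1, the nodes on cycles are tame.

Any other node is a translate of its parent, possibly combined with a translate of a node of lower level. Induction on the level, and then on the distance to a cycle, shows that all nodes are tame.

By (10), some $Z(\cdot,I)$ does not tend to 0. Its lattice polynomial $g$ is then positive at some time $t_1$.

The signal $H$ is invariant under $\mathbf s$, so $H(\cdot,I)$ has period $s_0$. It is positive at some time $t_0$. Otherwise $C_I(t)$ would always be a singleton, hence independent of $t$. This would force $w\equiv1$, contrary to (3).

Replace commensurable periods in $g$ by a common multiple. We obtain periods $s_1,\dots,s_r$ such that $s_0,\dots,s_r$ are pairwise incommensurable. Their reciprocals are independent by Lemma III.4. Kronecker's theorem gives arbitrarily large times that are arbitrarily close to $t_0$ modulo $s_0$, and to $t_1$ modulo each of $s_1,\dots,s_r$. At such times $Z\wedge H>0$, which contradicts (10). □

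### D. Algebraic ratios

Let $\alpha$ be algebraic of degree $d\ge2$. We program the machine to store $d$ clocks and to add their phases.

Put $\nu=100d$. For $r\in\mathbb Z/\nu\mathbb Z$, choose a continuous $\psi_r:\mathbb R/\mathbb Z\to[0,1]$ that equals 1 within distance $1/(2\nu)$ of $r/\nu$, and 0 at distance $1/\nu$ or more. For $c\in\{0,1\}$ put
$$F_c(\xi_1,\dots,\xi_d)=\bigvee\Big\{\bigwedge_j\psi_{r_j}(\xi_j)\ :\ \Big\|\frac{r_1+\dots+r_d}{\nu}+\frac c2\Big\|\ge\frac18\Big\}.$$
Since $d/\nu=0.01$, we have
$$F_c(\xi)=0\ \text{ if }\Big\|\sum_j\xi_j+\frac c2\Big\|\le0.11,\qquad F_c(\xi)=1\ \text{ if }\Big\|\sum_j\xi_j+\frac c2\Big\|\ge0.14.\tag{11}$$

Consider an abstract tape with cells $q\in\mathbb Z$, each holding the seven registers. A step applies one instruction to all cells at once.

Fix an odd $N\ge d\nu$, and mark the cells of $N\mathbb Z$. *Block* $b$ consists of the cells $bN,\dots,bN+N-1$. Reserve one position within a block for each pair $(j,r)$, where $1\le j\le d$ and $r\in\mathbb Z/\nu\mathbb Z$. The tape is *loaded with the phases* $\xi^b_j$ if position $(j,r)$ of block $b$ has $D=\psi_r(\xi^b_j)$, and all other values of $D$ and $D'$ are 0.

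**LEMMA IV.4 (PROGRAM).** *There is a sequence of $L$ instructions, with $L$ even and coprime to $N$, that acts as follows on any tape loaded with phases $\xi_j^b$.*

1. *The final tape is loaded with the phases $\xi_j^{b-j}$.*
2. *The final contents of all registers depend only on the initial phases.*
3. *In each cell of block $b$, the register $O_c$ ends with the value $F_c(\xi^b)$. At every step, it holds either this value or the initial content of $O_c$ in some cell of that block.*
4. *Step number $i$ copies $O_{i\bmod2}$ to $Z$ in every cell.*

*Proof.* Registers that are not mentioned keep their contents.

Do the following for $c=0$ and then for $c=1$. By shifting $D$, any position of a block can be brought to its marked cell. So the assignments $P:=D$, $P:=P\wedge D$, $Q:=P$ and $Q:=Q\vee P$, executed in all cells, compute $F_c(\xi^b)$ in the register $Q$ of each marked cell. This overwrites $P$ and $Q$ everywhere. Shift $D$ back. Then execute $N$ times the instruction that sets $O_c:=Q$ in marked cells, and copies $O_c$ from the left neighbor in the other cells.

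Next, do the following for each pair $(j,r)$. Shift $D$ to bring this position to the marked cell, and exchange $D$ and $D'$ in the marked cells. Shift $D'$ by $jN$ cells to the right. Exchange again, and shift $D$ back.

Finally, append idle steps to adjust $L$, and add the assignments required by 4. □

**PROPOSITION IV.5.** *If $\alpha$ is algebraic and irrational, then (7)–(10) have a solution for some strobe.*

*Proof. Step 1: the strobe.* Since $h/v$ is irrational and $L,N$ are coprime, there are integers $k,m$ with
$$k\equiv0\ (\mathrm{mod}\ L),\qquad k\equiv-1\ (\mathrm{mod}\ N),\qquad m\equiv0\ (\mathrm{mod}\ LN),\tag{12}$$
such that $\beta=kh/v-m$ lies in $(1/10,1/9)$. The number $\beta=-s_0/v$ is irrational.

Let $0<\varepsilon<1/20$; its value will be fixed last. Choose a continuous $\varphi:\mathbb R/\mathbb Z\to[0,1]$ that equals 1 on $[0,\beta]$ and is positive exactly on $(-\varepsilon,\beta+\varepsilon)$. Put $w(t)=\varphi(kt/v)$.

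Adding $h$ to $t$ adds $\beta$ to the argument of $\varphi$. Since $2\varepsilon<\beta$, $8\beta+2\varepsilon<1$ and $10\beta>1$, the function $w$ satisfies (3). Its clusters are
$$C_I(t)=\{p:\ -\varepsilon<kt/v+p\beta-I<\beta+\varepsilon\},$$
and (4) holds with the chosen $k$ and $m$.

The formula $\chi(t,I)=(vI-kt)/s_0$ defines a homomorphism $G\to\mathbb R/\mathbb Z$, because $\chi(h,m)=1$. The description of the clusters gives
$$H(z)>0\ \Longrightarrow\ \|\chi(z)\|<\varepsilon/\beta.\tag{13}$$

*Step 2: the clocks.* The formula $T(t,I)=mt-hI$ defines a homomorphism $G\to\mathbb R$, and $m\chi\equiv-kT/s_0\pmod 1$. For $1\le j\le d$, put
$$\mathbf g_j=L\mathbf n+jN\mathbf s,\qquad s_j=T(\mathbf g_j)=(L+jN)s_0-Lh .$$
The numbers $s_0,\dots,s_d$ are pairwise incommensurable. By Lemma III.4, their reciprocals are dependent, whereas those of $s_1,\dots,s_d$ are independent. Hence
$$\frac1{s_0}=\sum_{j=1}^d\frac{c_j}{s_j}\qquad\text{with }c_j\in\mathbb Q.$$

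The number $m\chi(\mathbf u)=-m/\beta$ is irrational. So there is an integer $M$, divisible by the denominators of the $c_j$, such that $\omega=Mm\chi$ satisfies
$$\big\|\omega(\mathbf u)-\tfrac12\big\|<\frac1{200L}.\tag{14}$$
Put $\chi_j=-Mkc_jT/s_j\bmod1$. Then
$$\omega=\chi_1+\dots+\chi_d,\qquad \chi_j(\mathbf g_j)=0,\qquad \omega(\mathbf s)=0.\tag{15}$$

*Step 3: the signals.* Let $G_0$ be the subgroup of $G$ on which $LN$ divides $I$. By (12), the second coordinate of $i\mathbf n+q\mathbf s$ is $i$ modulo $L$, and $-q$ modulo $N$. So each $z\in G$ can be written uniquely as
$$z=z_0+i\mathbf n+q\mathbf s,\qquad z_0\in G_0,\quad1\le i\le L,\quad0\le q<N.\tag{16}$$

Let $K_\sigma(t,I)$ be 1 if $\sigma$ is instruction number $I+1$ (modulo $L$) of the program, and 0 otherwise. Let $B_1(t,I)$ be 1 if $N$ divides $I$, and 0 otherwise. Let $B_0=1-B_1$. Then (7) and (9) hold.

For $z_0\in G_0$, run the program on a tape loaded with the phases $\chi_j(z_0-L\mathbf n+bN\mathbf s)$, and call the result $E(z_0)$. It is well defined by part 2 of Lemma IV.4. By part 1 and the identity $\chi_j(\mathbf g_j)=0$, it is loaded with the phases $\chi_j(z_0+bN\mathbf s)$. Hence the program transforms $E(z_0)$ into $E(z_0+L\mathbf n)$. Also, $E(z_0+N\mathbf s)$ is $E(z_0)$ shifted by one block.

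We can therefore define $R(z_0+i\mathbf n+q\mathbf s)$, consistently for $0\le i\le L$ and $q\in\mathbb Z$, as the content of $R$ in cell $q$ after $i$ steps started from $E(z_0)$. On each line, this function is either 0 or a lattice polynomial in translates of the $\psi_r\circ\chi_j$. So it is a signal, and (8) holds.

*Step 4: the test.* Write $z$ as in (16). By parts 3 and 4 of Lemma IV.4,
$$Z(z)=F_{i\bmod2}\big(\chi_1(z'),\dots,\chi_d(z')\big),\qquad\text{where }z'=z_0\text{ or }z'=z_0-L\mathbf n .$$
Since $L$ is even, (14) and (15) show that $\omega(z)$ is within $0.01$ of $\omega(z')+i/2$. By (11),
$$Z(z)=0\ \text{ if }\|\omega(z)\|\le0.1,\qquad Z(z)=1\ \text{ if }\|\omega(z)\|\ge0.15 .$$
By (14), one of $\|\omega(z)\|$ and $\|\omega(z-\mathbf u)\|$ exceeds $0.24$. This gives the first constraint of (10).

Nothing in steps 2 and 3 depends on $\varepsilon$. Choose it so that $|Mm|\,\varepsilon/\beta\le0.1$. Then (13) gives the second constraint of (10). □

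*Proof of Theorem II.1.* Rational ratios are covered by Remark II.3. For irrational $\alpha$, Lemma IV.2 and Propositions IV.3 and IV.5 show that a regime exists exactly when $\alpha$ is algebraic. A regime has no limit, because its strobe is periodic and nonconstant. Lemma III.3 completes the proof. □

## V. Undecidability of convergence

Consider a finite alphabet, divided into *left*, *middle* and *right* letters. A *word* consists of a left letter, any number of middle letters, and a right letter. A *neighborhood* is a letter together with its one or two neighbors, as they may occur in a word.

A *word automaton* is a partial map that sends a neighborhood to a letter of the same kind as its center. It acts on a word by rewriting all letters at once, provided that all the images are defined. A word is *immortal* if all its iterates are defined.

**LEMMA V.1.** *From a Turing machine $\mathcal M$ one can compute a word automaton that has an immortal word if and only if $\mathcal M$ halts on the blank tape.*

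*Proof.* We may assume that $\mathcal M$ works on cells $1,2,\dots$, starts on cell 1, and can halt only there.

In a word of length $n$, letter $j$ holds three bits $b_j,c_j,r_j$, a tape symbol, and possibly a head with its state. With the conventions $c_0=1$ and $r_{n+1}=c_n$, the bits evolve by
$$b_j\leftarrow b_j+c_{j-1}\bmod2,\qquad c_j\leftarrow b_jc_{j-1},\qquad r_j\leftarrow r_{j+1}.$$
The tape performs one step of $\mathcal M$. A halted head stays in place, and heads that collide or leave the word vanish. There are two exceptions.

- If $j\ge2$ and $r_j$ or $r_{j+1}$ is 1, cell $j$ becomes blank and headless.
- If $r_1=1$, the step is defined only when cell 1 holds a halted head. That cell then becomes blank, with a head in the initial state.

In an infinite run, $c_j$ fires after every second firing of $c_{j-1}$. So $c_n$ fires infinitely often, and each firing sends an *eraser* $r=1$ to the left. By induction, when such an eraser is at position $j$, all cells from $\max(j,2)$ on are blank and headless.

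One step after the eraser reaches cell 1, the tape is therefore in the initial configuration. The new head follows the true computation for as long as it survives, since it cannot enter cells blanked by a later eraser. It must be in the halting state when the next eraser arrives. So $\mathcal M$ halts.

Conversely, suppose that $\mathcal M$ halts. Take $n$ large, and start from the initial configuration with all bits zero. Erasers leave $2^n$ steps apart, the first after at least $2^n$ steps. Each of them finds the machine halted, so this word is immortal. □

*Proof of Theorem II.2.* Take the automaton of Lemma V.1 and add a parity bit to each letter. Require this bit to be constant in a neighborhood, and let each step reverse it. This does not affect the existence of immortal words.

Put $h=1+\alpha$. Let $S_{\mathcal M}$ be obtained by Lemma III.3 from
$$x_a(t)=\bigvee_{(a_j)\mapsto a}\ \bigwedge_j x_{a_j}(t-h+j),\qquad x_a(t)\wedge x_{a'}(t)=0\quad(a\ne a').\tag{17}$$
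The maximum runs over the neighborhoods mapped to the letter $a$, and is 0 if there is none. The index $j$ runs over the positions in $\{-1,0,1\}$ that the neighborhood occupies.

*An immortal word gives a regime without a limit.* It yields a periodic run $(W_i)_{i\in\mathbb Z}$ of words of some length $n$. Since $h$ is irrational, the times $ih+j$, for $i\in\mathbb Z$ and $1\le j\le n$, are distinct and uniformly separated. Center disjoint copies of one narrow continuous bump of height 1 at these times. Let $x_a$ be the sum of the bumps for which letter $j$ of $W_i$ is $a$. This is a periodic, nonconstant regime of (17).

*A nonzero regime gives an immortal word.* Suppose that $x_a(t_0)=c>0$. Say that a time $t$ *carries* the letter $a'$ if $x_{a'}(t)\ge c$. By uniform continuity and the constraints, there is $\rho>0$ such that times carrying different letters are at least $\rho$ apart.

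Let site $(i,j)$ be the time $t_0-ih+j$. By (17), if a site of row $i$ carries a letter, then the corresponding sites of row $i+1$ carry a neighborhood mapped to that letter. Starting from $(0,0)$, we obtain intervals $J_0\subset J_1\subset\cdots$ such that row $i$ carries a factor of a word on $J_i$. Each end of $J_i$ grows by one unless it carries the corresponding end letter. The parity bit is constant along each $J_i$, and alternates with $i$.

Choose an odd $q>0$ and an integer $p$ with $|p-qh|<\rho$. If the lengths of the $J_i$ were unbounded, some $J_i$ would contain two indices $j$ and $j+p$. The sites $(i,j)$ and $(i+q,j+p)$ would then be closer than $\rho$ and carry letters of opposite parity, which is impossible.

Hence the intervals stabilize. From then on the rows are words of one length, and row $i+1$ is mapped to row $i$. Two of these rows coincide, which gives an immortal word.

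The theorem now follows from Lemmas III.3 and V.1. □

## VI. Examples and limits of the results

The table shows which of the systems constructed above converge.

| $\alpha$ | $3/2$ | $\sqrt2$ | $\sqrt[3]2$ | $2^{1/100}$ | $e$ or $\pi$ |
|---|---|---|---|---|---|
| $x(t)=x(t-1)\vee x(t-\alpha)$ | no | yes | yes | yes | yes |
| $S_2$ | no | no | yes | yes | yes |
| $S_3$ | no | no | no | yes | yes |
| $S_*$ | no | no | no | no | yes |

The transcendence of $\zeta(3)$, or of Euler's constant, is likewise equivalent to the convergence of $S_*$ at that ratio.

Our schemes have zero weights, and we make no claim about perturbations of the weights. We have not tried to minimize the size of $S_*$. Finally, the proof uses the fact that relations between reciprocals of linear forms detect every algebraic number (Lemma III.4). We do not know whether, with three or more delays, a single scheme can recognize the algebraic independence of their ratios.
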